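# Deterministic Black-Box Recalibration With Tight Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract**

An online forecaster can be made calibrated by dividing its predictions among $M$ instances of a calibration subroutine, at a cost of order $1/M$ in squared loss. We determine how far this approach can be improved. Consider deterministic reductions that call at most $r$ of their $M$ instances per round and pass the true outcome to each instance called. Their best asymptotic guarantee on squared calibration error plus regret, over all well-calibrated subroutines, is $\Theta(M^{-2+2^{1-r}})$, with absolute constants. Bucketing is therefore optimal for one call, a second call gives $M^{-3/2}$, and reaching the limit $M^{-2}$ takes about $\log_2\log_2 M$ calls. For each fixed $r$ we also find, up to logarithms, the best convergence rate that such a reduction can deduce from a rate $n^{-\alpha}$ of its instances, where $0<\alpha\le 2/3$.

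&nbsp;

A risk score is easiest to act on when it is *calibrated*, so that events assigned probability $p$ occur about a fraction $p$ of the time. Calibration can be achieved on arbitrary outcome sequences [3], but the classical algorithms ignore everything that a trained model knows about the case at hand. Kuleshov and Ermon [1, 2] introduced *online recalibration* to combine the two. They sort the model's forecasts into $M$ buckets and assign each bucket its own instance of a calibration algorithm. This reduction is deterministic, works with any subroutine, and adds $O(1/M)$ to the average squared loss.

Bucketing has since been reused in several settings [4, 5]. Okoroafor, Kleinberg and Sun [6] pointed to the cost of running many instances and replaced the reduction by a direct randomized algorithm. Hu, Tian and Yang [7] then found the optimal rate for direct algorithms, which is $T^{-2/3}$ up to logarithms for the errors studied below. These results leave open how much recalibration can be obtained from calibration alone. We know of no earlier deterministic reduction that improves on $1/M$, and of no lower bound specific to such reductions.

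This paper gives matching upper and lower bounds for deterministic reductions. The improvement comes from using some instances to decide how a forecast is *rounded* before it is bucketed. The lower bound allows the reduction to remember the whole past, choose its calls adaptively, and process the answers in any way.

**Online Calibration and Reductions** In round $t$, Nature fixes a base forecast $q_t\in[0,1]$ (written $p_t^F$ in [1]) and an outcome $y_t\in\{0,1\}$. The recalibrator sees $q_t$, outputs $p_t\in[0,1]$, and then sees $y_t$.

For any finite list of forecasts $v_t$ and outcomes $y_t$, let $n_v$ count the uses of the value $v$. The cumulative calibration error of the list is

$$K=\sum_{v:\,n_v>0}\frac1{n_v}\Big(\sum_{t:\,v_t=v}(y_t-v)\Big)^2=\max_{f:[0,1]\to\mathbb R}\ \sum_t\big[2f(v_t)(y_t-v_t)-f(v_t)^2\big].\tag{1}$$

The second form shows that $K$ is subadditive when lists are merged. By Cauchy–Schwarz, $|\sum_t f(v_t)(y_t-v_t)|\le (K\sum_t f(v_t)^2)^{1/2}$.

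As in [1], the recalibrator is judged by the calibration error $C_T=K/T$ of its first $T$ outputs and by its regret

$$R_T=\frac1T\sum_{t=1}^T\big[(p_t-y_t)^2-(q_t-y_t)^2\big].$$

A subroutine $F^{\rm cal}$ forecasts from past outcomes alone and may be randomized. It is *$\epsilon$-calibrated* if the error $K_n$ of its first $n$ forecasts satisfies $\limsup K_n/n\le\epsilon$ almost surely, against every adversary that sees its past forecasts but not its current one. It is *well-calibrated* if this holds with $\epsilon=0$. Well-calibrated subroutines exist [3, 8].

A *reduction with $M$ instances and $r$ calls* is a deterministic recalibrator that proceeds as follows in each round. After seeing $q_t$, it calls at most $r$ distinct instances, one after another, and receives a forecast from each. It then outputs $p_t$. The outcome $y_t$ is passed to exactly the instances that were called. Every choice may depend on everything the reduction has seen.

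Bucketing is a reduction with one call. Determinism is what gives the question content, because a reduction with private coins could ignore its instances and run the algorithm of [7].

**Optimal Guarantees** Our first result shows that each extra call halves the distance from the exponent of $M$ to its limit.

**Theorem 1.** *Let $M,r\ge1$ and $\rho=M^{-2+2^{1-r}}$. In both parts, the instances are independent copies of $F^{\rm cal}$.*

*(a) There is a reduction with $M$ instances and $r$ calls such that, for every $\epsilon$-calibrated $F^{\rm cal}$ and every strategy of Nature, almost surely*
$$\limsup C_T\le\epsilon,\qquad \limsup R_T\le 10^4\rho+2\epsilon .$$

*(b) For every reduction with $M$ instances and $r$ calls, there are a well-calibrated $F^{\rm cal}$ and a fixed sequence $(q_t,y_t)$ on which, with probability one,*
$$\liminf\,(C_T+R_T)\ge10^{-8}\rho .$$

Adding instances leaves less data for each, so we also ask how fast a reduction can converge. A *run* is any sequence of base forecasts, instance forecasts and outcomes, together with the reduction's responses. It is *$(\alpha,\Lambda)$-calibrated* if every instance has $K_n\le\Lambda n^{1-\alpha}$ after each number $n$ of its calls. The next theorem describes what can be deduced from this property alone. It does not assume that the instances are copies of one algorithm.

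**Theorem 2.** *Let $0<\alpha\le2/3$ and $T,r\ge1$, and put*
$$\kappa_\infty=\frac{2\alpha}{2+\alpha},\qquad \kappa_r=\kappa_\infty\big(1-(2+2/\alpha)^{-r}\big).$$
*There are absolute constants $c_1,c_2>0$ such that the following hold for runs of length $T$.*

*(a) Some reduction with $r$ calls, tuned to $\alpha$ and $T$, has $\max\{C_T,R_T\}\le24\Lambda T^{-\kappa_r}$ on every $(\alpha,\Lambda)$-calibrated run with $\Lambda\ge1$.*

*(b) Every reduction with $r$ calls and any number of instances has an $(\alpha,c_1\ln(2rT))$-calibrated run with $C_T+R_T\ge c_2(rT)^{-\kappa_r}-6/T$.*

*(c) Every reduction with $M$ instances and any number of calls has an $(\alpha,c_1\ln(2MT))$-calibrated run with $C_T+R_T\ge c_2T^{-\kappa_\infty}-6/T$.*

Known subroutines attain the rate $\alpha=2/3$ up to logarithms [9, 10]. The table lists the resulting optimal guarantees. Its last row ignores logarithms and allows polynomially many instances.

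| Calls per round | 1 (bucketing) | 2 | 3 | unlimited |
|---|---|---|---|---|
| Limit with $M$ instances | $M^{-1}$ | $M^{-3/2}$ | $M^{-7/4}$ | $M^{-2}$ |
| Rate for $\alpha=2/3$ | $T^{-2/5}$ | $T^{-12/25}$ | $T^{-62/125}$ | $T^{-1/2}$ |

In particular, no such reduction can derive the $T^{-2/3}$ recalibration rate of [7] from an $n^{-2/3}$ calibration rate.

All the proofs use one sequence of scales. Given $B\ge2$ and $W\ge1$, define

$$N_j=W^{(1-B^{-j})/(B-1)},\qquad\text{so that}\qquad 1=N_0\le N_1\le\cdots,\quad N_j^B=WN_{j-1}.\tag{2}$$

For $B=2$ we have $N_r^{-2}=W^{-2+2^{1-r}}$, and for $B=2+2/\alpha$ we have $N_r^{-2}=W^{-\kappa_r}$. The recursion with $B=2$ is familiar from batched bandits [11].

**Recalibration by Successive Rounding** Bucketing loses $1/M$ because the outcome may be correlated with the position of $q_t$ inside its bucket. Random rounding removes this correlation and makes the loss quadratic in the grid spacing, as in [6]. Algorithm 1 obtains a similar effect from calibrated instances.

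Each rounding instance serves forecasts that have the same offset from the next coarser grid and lie in the same region. The forecast is rounded up when the instance predicts a high value, and down otherwise. A small rounding step can tolerate a wide region, so one instance can serve many buckets. The order of the steps, from the least significant digits upward, follows a classical device of discrepancy theory [12].

> **Algorithm 1** Successive rounding
>
> **Require:** powers of two $g_0<\dots<g_{r-1}\le1$, and widths $\ell_j\ge g_j$ for $1\le j<r$.
>
> In each round $t$:
> 1. Let $v$ be $q_t$ rounded down to a multiple of $g_0$.
> 2. For $j=1,\dots,r-1$, unless $v$ is already a multiple of $g_j$:
>    - Set $u=v\bmod g_j$ and $c=\ell_j\lfloor v/\ell_j\rfloor$, and call instance $(j,u,c)$.
>    - If its forecast is at least $c$, round $v$ up to a multiple of $g_j$. Otherwise round $v$ down.
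> 3. Call instance $(r,v)$ and output its forecast as $p_t$.
> 4. Pass $y_t$ to all instances called.

The first coordinate of an instance's label is its *level*. Each level is called at most once per round. Let $TE_j$ be the sum of the errors $K$ of the level-$j$ instances after $T$ rounds.

**Lemma 1.** *On every run of Algorithm 1,*
$$C_T\le E_r,\qquad R_T\le2g_0+\sum_{j=1}^{r-1}g_j\big(3\ell_j+2\sqrt{E_j}\big)+E_r .$$

*Proof.* The first bound is subadditivity. For the second, we follow the squared loss through the algorithm. Step 1 adds at most $2g_0$ per round.

Suppose that a level-$j$ instance, $j<r$, forecasts $b$ and moves $v$ by $d$. Then $|d|\le g_j$ and $d(c-b)\le0$, so

$$(v+d-y)^2-(v-y)^2=d^2+2d(v-c)+2d(c-b)+2d(b-y)\le3g_j\ell_j+2d(b-y).$$

For a fixed instance, $d$ is a function of $b$. If the instance has $n$ calls and error $K$, its terms $d(b-y)$ therefore sum to at most $g_j\sqrt{nK}$. By Cauchy–Schwarz, their sum over the level is at most $Tg_j\sqrt{E_j}$.

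For an instance of level $r$, the value $v$ is constant. Taking $f(b)=v-b$ in (1) gives $\sum[(b-y)^2-(v-y)^2]\le K$. Summing over the level gives $TE_r$. ∎

*Proof of Theorems 1(a) and 2(a).* Put $\delta=N_r^{-2}$. Let $g_j$ be the largest power of two not exceeding $4^{j-r}N_j\delta$, and let $\ell_j=2^{r-j}/N_j$. Then $g_j\le\ell_j$, $2g_0\le\delta/2$ and $g_j\ell_j\le2^{j-r}\delta$. Lemma 1 gives

$$R_T\le\tfrac72\delta+2\sum_{j=1}^{r-1}g_j\sqrt{E_j}+E_r.\tag{3}$$

The number $m_j$ of instances at level $j$ satisfies

$$m_j\le\frac{g_j}{g_{j-1}}\Big\lceil\frac1{\ell_j}\Big\rceil\le\frac{8N_j}{N_{j-1}}\big(2^{j-r}N_j+1\big)\quad(j<r),\qquad m_r\le\frac1{g_{r-1}}+1\le\frac{9N_r^2}{N_{r-1}}.\tag{4}$$

For Theorem 1(a), if $M<25$ we output the forecasts of a single instance and use $R_T\le1$. Otherwise take $B=2$ and $W=M/25$, and suppose first that $r\le\sqrt W$. Since $N_j^2/N_{j-1}=W$ and $N_j/N_{j-1}\le\sqrt W$, (4) bounds the number of instances by $8W+8r\sqrt W+9W\le M$.

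The outcome of a round is fixed before any instance is called, so the guarantee of $F^{\rm cal}$ applies to every instance called infinitely often. The other instances have bounded error. Hence $\limsup E_j\le\epsilon$ almost surely for each $j$. Since $\sum_j g_j\le\sqrt\delta/3$, (3) gives $\limsup R_T\le4\delta+2\epsilon$, and here $\delta\le625\rho$.

If $r>\sqrt W$, use only $r'=\lfloor\sqrt W\rfloor$ calls. Then $W^{2^{1-r'}}\le(r'+1)^{2^{2-r'}}\le4$, so the same argument applies with $\delta\le4W^{-2}\le2500\rho$.

For Theorem 2(a), take $B=2+2/\alpha$ and $W=T$. By (2) and (4), $m_j\le16N_j^2/N_{j-1}=16TN_j^{-2/\alpha}$ for every $j$. Concavity of $n^{1-\alpha}$ gives $E_j\le\Lambda(m_j/T)^\alpha\le16\Lambda N_j^{-2}$. Thus $C_T\le16\Lambda\delta$, and (3) gives $R_T\le(\tfrac72+\tfrac83\sqrt\Lambda+16\Lambda)\delta\le24\Lambda\delta$. ∎

**Limits of Rounding** The lower bounds show that every reduction must solve a rounding problem, whether or not it rounds explicitly. By (1), calibrated outputs can be moved to a grid of spacing $g$ at a cost of only $O(g^2)$. A good reduction can therefore carry any base forecast to that grid cheaply.

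Our adversary will limit each instance to supplying one of two shifts. A shift $s$ will have a location $z$ and a slack $e$, and using it on the base forecast $q$ will cost $|s|(|q-z|+e)$. The next lemma says that some $q$ cannot be brought near the grid by $r$ cheap shifts. Write $s(A)=\sum_{k\in A}s_k$.

**Lemma 2.** *Let $B\ge2$, $W\ge1$ and $g=1/(1600N_r)$. Consider finitely many real triples $(z_k,s_k,e_k)$ with $e_k>0$ and $\sum_ke_k^{2-B}\le W$. There is a $q\in[1/4,3/4]$ such that every set $A$ of at most $r$ indices satisfies*

$$\operatorname{dist}\big(q-s(A),\,g\mathbb Z\big)+\sum_{k\in A}|s_k|\big(|q-z_k|+e_k\big)\ \ge\ 2g^2.\tag{5}$$

*Proof.* Let $\nu$ place mass $e_k^{2-B}$ at $z_k$ for each $k$. The Hardy–Littlewood maximal inequality [13, Theorem 7.4] states that the set of $x$ with $\sup_{\ell>0}\nu([x-\ell,x+\ell])/(2\ell)>\lambda$ has Lebesgue measure at most $3\nu(\mathbb R)/\lambda$. Taking $\lambda=12W$, we find $x\in[1/3,2/3]$ with $\nu([x-\ell,x+\ell])\le24W\ell$ for all $\ell>0$. We look for $q$ in $I=[x-g/2,x+g/2]$.

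Call $k$ *$\ell$-near* if $|z_k-x|\le\ell$ and $e_k\le\ell$. Each such index has mass at least $\ell^{2-B}$, so there are at most $24W\ell^{B-1}$ of them. If $\ell\ge g$, every other index has $|q-z_k|+e_k\ge\ell/2$ for all $q\in I$.

Put $\Delta=2g^2$. Call $A$ *cheap* if $\sum_{k\in A}|s_k|(|q-z_k|+e_k)<\Delta$ for some $q\in I$. Subsets of cheap sets are cheap. Let $U_j$ be the union of the intervals $(s(A)-\Delta,s(A)+\Delta)$ over cheap sets with $|A|\le j$, and write its measure as $2\Delta u_j$. We claim that $u_j\le200N_j$ for $0\le j\le r$.

We have $u_0=1$. For $j\ge1$, take $\ell=1/(48N_j)\ge g$. If a cheap set of size at most $j$ contains an $\ell$-near index $k$, its interval lies in $s_k+U_{j-1}$. If it contains none, then $|s(A)|\le2\Delta/\ell$. By (2), the number of $\ell$-near indices is at most $\frac12WN_j^{1-B}=N_j/(2N_{j-1})$. Induction now gives

$$u_j\le\frac{N_j}{2N_{j-1}}\,u_{j-1}+\frac2\ell+1\le100N_j+96N_j+1\le200N_j .$$

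Any $q\in I$ that violates (5) lies in $U_r+g\mathbb Z$. Since $I$ has length $g$, these points have measure at most that of $U_r$, which is at most $400\Delta N_r=g/2$. Some point of $I$ remains. ∎

**A Calibrated Adversary** We now construct runs in which the instances stay calibrated and the reduction does poorly. Each requirement is represented by betting accounts, and the adversary keeps their total capital from growing. This is the method of defensive forecasting [14]. The instances forecast next to a sign change, as in Foster's algorithm [15], and outcomes are chosen against the deterministic output, as in Oakes's argument [16].

Fix $M$ instances, $\alpha\in(0,2/3]$ and $g\in(0,1/4]$. Let $\hat p_t$ be the multiple of $g$ nearest to $p_t$, with ties broken downward, and put $a_t=(q_t-\hat p_t)(y_t-q_t)$. The *main account* starts at $1$, and in round $t$ it is multiplied by

$$1+\tfrac14\big(g^2/2-a_t\big).$$

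For $h\ge0$, *phase $h$* of an instance consists of its calls numbered $2^h,\dots,2^{h+1}-1$. In this phase the instance forecasts on the grid in $[0,1]$ of spacing $e=1/\lceil2^{h\alpha/2}\rceil$.

There is an account for each instance $i$, phase $h$, grid value $b$, sign $\sigma=\pm1$ and integer $k\ge3$. It starts at $2^{-k}/(4^{h+1}M)$. Whenever $i$ forecasts $b$ in phase $h$, it is multiplied by

$$1+2^{-k}\big(\sigma(y_t-b)-2e\big).$$

All factors lie in $[1/2,3/2]$. A phase-$h$ grid has at most $2^{h+1}$ points, so the total initial capital is less than $2$.

**Lemma 3.** *Suppose that the total capital never exceeds $\Gamma\ge2$. Then at every time $T$,*
$$C_T+R_T\ge\frac{g^2}{4}-\frac{8\ln\Gamma}{T}.$$
*Moreover, every instance satisfies $K_n=O\big(n^{1-\alpha}\ln(\Gamma Mn)\big)$, with an absolute constant.*

*Proof.* We use $\ln(1+w)\ge w-w^2$ for $|w|\le1/2$. Applied to the main account, together with $\frac12(g^2/2-a_t)^2\le g^4/4+a_t^2$, it yields

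$$\sum_t(2a_t+a_t^2)\ge T(g^2-g^4/4)-8\ln\Gamma .$$

Next, $(\hat p_t-y_t)^2-(q_t-y_t)^2=2a_t+(\hat p_t-q_t)^2\ge2a_t+a_t^2$. Taking $f(p)=p-\hat p$ in (1) gives

$$\sum_t\big[(\hat p_t-y_t)^2-(p_t-y_t)^2\big]\le TC_T+2\sum_tf(p_t)^2\le TC_T+Tg^2/2 .$$

These three inequalities imply the first claim.

For the second, fix an instance and its first $n$ calls, and put $D=\ln(4\Gamma Mn^3)$. Suppose that it forecast $b$ on $m\ge1$ calls of phase $h$, and let $S$ be the sum of $y_t-b$ over these calls. For $8\le2^k\le n$, the two accounts with index $k$ give

$$|S|\le2em+9m2^{-k}+2^kD .$$

If $m>64D$, choose $k$ with $2^k\le\sqrt{m/D}<2^{k+1}$ to obtain $|S|\le2em+19\sqrt{mD}$. Otherwise $S^2/m\le m\le64D$. In both cases,

$$S^2/m\le8e^2m+722D.\tag{6}$$

Phase $h$ has at most $2^h$ calls. Because $\alpha/2\le1-\alpha$, its grid has at most $3\cdot2^{h(1-\alpha)}$ points. Its error is therefore $O(2^{h(1-\alpha)}D)$. Summing over $h\le\log_2n$ and using subadditivity proves the claim. ∎

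It remains to give a strategy that controls the capital. At the start of a round, let $V$ be the capital of the main account, and let $e_i$ be the grid spacing for the next call of instance $i$. For $b$ on that grid, let $P_i^\sigma(b)$ be the sum over $k$ of $2^{-k}$ times the capital of the account $(i,h,b,\sigma,k)$, where $h$ is the phase of that call. Define the shifts

$$s_i(b)=4\big(P_i^+(b)-P_i^-(b)\big)/V .$$

Choose a location $z_i$ and two forecasts $b_i^-,b_i^+$ by the first rule that applies:

- If $s_i(1)\ge0$, set $z_i=b_i^-=b_i^+=1$.
- If $s_i(0)\le0$, set $z_i=b_i^-=b_i^+=0$.
- Otherwise let $z_i=b_i^-$ be the largest grid point at which $s_i\ge0$, and set $b_i^+=z_i+e_i$.

These choices are made before $q_t$ is chosen. If instance $i$ is called, it answers $b_i=b_i^-$ when $q_t\le z_i$, and $b_i=b_i^+$ otherwise. Writing $s_i$ for $s_i(b_i)$, each of the three rules gives

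$$s_i\cdot(b_i-q_t)\ge|s_i|\big(|q_t-z_i|-e_i\big).\tag{7}$$

Let $A$ be the set of instances called. Once the reduction has produced $p_t$, set $y_t=1$ if $q_t-\hat p_t-s(A)\ge0$, and $y_t=0$ otherwise. The reduction is deterministic, so Nature can simulate the whole interaction and fix the resulting sequence in advance.

An instance that has never been called has all shifts equal to zero. Every other instance $i$ contributes two *current triples*, namely $(z_i,s_i(b_i^-),e_i)$ and $(z_i,s_i(b_i^+),e_i)$.

**Lemma 4.** *Suppose that $q_t\in[1/4,3/4]$ satisfies (5) for every set of at most $r$ current triples. If the reduction makes at most $r$ calls, the total capital does not increase in round $t$.*

*Proof.* The accounts of a called instance change in total by

$$(P_i^+-P_i^-)(y_t-b_i)-2e_i(P_i^++P_i^-)\le\tfrac V4\big[s_i\cdot(y_t-b_i)-2e_i|s_i|\big],$$

where $P_i^\pm$ are evaluated at $b_i$. The total capital thus changes by at most $\frac V4(g^2/2-G)$, where

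$$G=\big(q_t-\hat p_t-s(A)\big)(y_t-q_t)+\sum_{i\in A}\big[s_i\cdot(b_i-q_t)+2e_i|s_i|\big].$$

The choice of $y_t$ and inequality (7) give

$$G\ge\tfrac14\operatorname{dist}\big(q_t-s(A),g\mathbb Z\big)+\sum_{i\in A}|s_i|\big(|q_t-z_i|+e_i\big).\tag{8}$$

By (5), $G\ge g^2/2$. ∎

*Proof of Theorem 1(b).* Take $\alpha=2/3$, $B=2$ and $W=2M$, and let $g$ be as in Lemma 2. There are at most $2M$ current triples, so that lemma supplies $q_t$ in every round. We modify the strategy in finitely many rounds so that all instances follow one algorithm.

The *history* of an instance is the string of outcomes it has received. Suppose that $i$ is called with a history with which some instance $i'$ was called in an earlier round. Then $i$ repeats the forecast made on that occasion, and we call the round *exceptional*. The repeated forecast lies on the correct grid, since the length of the history determines the phase. In an exceptional round, select one such pair $i,i'$, and set $y_t$ opposite to the outcome that $i'$ received on that occasion. All accounts are updated as usual.

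From then on the histories of $i$ and $i'$ disagree at some position, so this pair is never selected again. There are therefore at most $\binom M2$ exceptional rounds. Each at most doubles the capital, and Lemma 4 covers the remaining rounds. Lemma 3 applies with $\Gamma=2^{1+M^2}$. It shows that $K_n=o(n)$ for every instance called infinitely often, and that

$$\liminf\,(C_T+R_T)\ge\frac{g^2}4\ge\frac{\rho}{4\cdot3200^2}\ge10^{-8}\rho .$$

In this run, the forecast of an instance is a function of its history alone, by induction on the round. A history used in an earlier round receives its earlier forecast. Two instances that share a new history have made the same past forecasts, so they have identical accounts and answer identically.

Let $F^{\rm cal}$ follow this function for as long as its history is one with which some instance was called. At the first other history, it switches permanently to a well-calibrated algorithm. If it never switches, its outcome sequence is that of one of the $M$ instances, and $K_n=o(n)$. If it switches, the finite prefix adds a bounded amount to $K_n$. So $F^{\rm cal}$ is well-calibrated. On the constructed sequence $(q_t,y_t)$, its $M$ copies never switch and reproduce the run. ∎

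*Proof of Theorem 2(b).* At most $rT$ instances are ever called. Number them in order of first call, and set up the accounts with $M=rT$. Take $B=2+2/\alpha$ and $W=2^BrT$, with $g$ as in Lemma 2.

Consider an instance with $n_i\ge1$ past calls whose next call is in phase $h$. It satisfies $e_i^{2-B}\le2^{B-2}2^h\le2^{B-1}n_i$. Since $\sum_in_i\le rT$, the current triples meet the hypothesis of Lemma 2 in every round. By Lemma 4, Lemma 3 applies with $\Gamma=2$. The theorem follows from $8\ln2<6$ and $N_r\le4(rT)^{\kappa_r/2}$. ∎

*Proof of Theorem 2(c).* Put $L=\lceil T^{\alpha/(2+\alpha)}\rceil$ and $g=1/(4L)$. We make three changes to the construction:

- Replace each grid spacing $e$ by $\max\{e,1/L\}$.
- Draw each $q_t$ independently and uniformly from the $2L$ odd multiples of $g/2$ in $[1/4,3/4]$.
- Omit the term $-2e$ from the updates of instance $i$ whenever $e_i=1/L$ and $|q_t-z_i|>2/L$.

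By (7), each called instance still contributes at least $|s_i|/L$ to $G$, whether or not the term is omitted. In place of (8) we obtain

$$G\ge\tfrac14\operatorname{dist}\big(q_t-s(A),g\mathbb Z\big)+\frac{|s(A)|}L\ge\frac{\operatorname{dist}(q_t,g\mathbb Z)}{4L}=\frac{g^2}2$$

for sets $A$ of any size. The capital stays below $2$, and the first part of Lemma 3 gives $C_T+R_T\ge T^{-\kappa_\infty}/256-6/T$.

Let $H_i$ count the rounds with $|q_t-z_i|\le2/L$. Given the past, each round has this property with probability at most $9/L$, so $\mathbb E\sum_i2^{H_i}\le M\exp(9T/L)$. Fix a realization in which every $H_i$ is at most $13T/L+\log_2M$.

In phases of spacing $1/L$, the first term of (6) now counts only the updates that retained $-2e$. Over the first $n$ calls of instance $i$, these terms sum to at most

$$8L^{-2}\min\{n,H_i\}\le8L^{-2}H_i^\alpha\, n^{1-\alpha}=O\big(n^{1-\alpha}\ln(2M)\big),$$

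because $T^\alpha\le L^{2+\alpha}$. All other terms are bounded as in Lemma 3. ∎

**Discussion** Among deterministic reductions with one call, neither adaptive buckets nor post-processing can improve the order of the guarantee in [1]. Further calls improve it by a power of $M$, up to a quadratic limit. The lower bounds rely on the reduction being deterministic and reporting true outcomes to the instances it calls. They concern guarantees that hold for every subroutine, so they do not exclude a better analysis of a particular one. We have not optimized the constants, and we leave open the optimal exponents for more than two outcomes.
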